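# Asymptotically Smallest Control Polytopes for Polynomial Curves in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how tightly a polynomial curve of degree $n$ in $\mathbb R^k$ can be enclosed by control points obtained from a fixed, affinely invariant linear rule. Tightness is measured by the worst-case ratio between the volumes of the control polytope and of the convex hull of the curve. With $n+1$ points and $k=n$, this is the MINVO problem of Tordesillas and How. We solve it asymptotically for every fixed $k$: as $n\to\infty$, the smallest ratio is $(1+o(1))\binom{2k}{k}(\pi^{-1}\log n)^k$. One explicit nonnegative basis attains this value for all fixed $k$. With $r=o(n)$ additional control points, the formula holds with $n$ replaced by $n/(r+1)$. For all $1\le k\le n$ and $r\ge0$, the $k$th root of the optimal ratio has order $\log(e+n/(k+r))$. Finally, no basis is optimal up to constants in all dimensions $k\le n$ at once: the unavoidable loss in the $k$th root has order $\log\log n$.

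## 1. Introduction

Intersection tests and trajectory planners often replace a polynomial curve by the convex hull of its control points. These points are linear in the coefficients of the curve, so confining them to a polyhedron takes finitely many linear constraints. The price is the excess volume of the control polytope. For the Bernstein basis this price can be exponential in the degree, even for scalar polynomials.

Tordesillas and How [1] asked which basis makes the excess smallest. For curves of degree $n$ in $\mathbb R^n$, they reduced the question to maximizing a determinant, and they certified their MINVO basis numerically for $n\le3$. Curves in applications, however, usually lie in $\mathbb R^2$ or $\mathbb R^3$ whatever their degree. For full-dimensional curves with $n>k$, only feasibility is established in [1]. Its experiments on random curves of low degree show a volume ratio that grows roughly linearly with $n$.

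This leaves open what the best basis can achieve for planar and spatial curves, and how much can be gained from more control points. Our contributions are the following:

- We determine the optimal worst-case volume ratio in every fixed dimension as $n\to\infty$, including its leading constant. With $n+1$ control points it is asymptotic to
$$\tfrac{2}{\pi}\log n\quad(k=1),\qquad \tfrac{6}{\pi^2}\log^2n\quad(k=2),\qquad \tfrac{20}{\pi^3}\log^3n\quad(k=3).$$
A basis given in closed form attains these asymptotics.
- We find the sharp effect of $r=o(n)$ additional control points in fixed dimension. For all $k\le n$ and $r\ge0$, we find the optimal ratio up to a factor $C^k$.
- We describe how a single basis must trade tightness in one dimension against tightness in another.
- We obtain the sharp fixed-dimension asymptotics for bases of surface patches of bidegree $(n,n)$.

## 2. Related work

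Herron [2] sought bases with small control simplexes in degrees two and three, and [1] formulated the problem for every $k=n$. SLEFEs [3] give tight enclosures, but they involve minima and maxima and so are not linear. Srijuntongsiri and Vavasis [4] compare the bounding polygons of the power, Bernstein and Chebyshev bases.

The case $k=1$ is closely tied to condition numbers in the maximum norm. The Bernstein basis is optimally stable among nonnegative bases with respect to a pointwise partial order [5], yet its condition number has order $2^n$ [6]. Among bases of arbitrary sign, the best condition number has order $\log n$ (see Foucart [7]). Among Lagrange bases it is $\frac2\pi\log n+O(1)$ by a theorem of Erdős [8], for which Tao [9] recently proved local versions. Lagrange bases of degree at least two change sign, so their control points need not enclose the curve. Theorem 1 shows that a nonnegative basis reaches the same constant $2/\pi$.

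Ehlich and Zeller [10] and Pfister and Bresler [11] bound polynomials from their samples. The bounds in [11] dilate the sampled range by a Lebesgue constant. They have the same form as the inclusion in Lemma 1, but they are built from the largest and smallest samples. Logarithms of the type $\log(n/(r+1))$ are known for interpolation operators with surplus degree [12].

Our proofs borrow several classical tools. Trace duality with Fejér's bounded test polynomials is standard for projections. Lemma 6 is a variant of Klemeš's two-sided Hardy inequality [13], and its proof follows his use of the Cohen–Davenport iteration. The binomial coefficient comes from the Rogers–Shephard inequality [14].

## 3. Preliminaries

### 3.1. Notation and Definitions

Functions on $[-1,1]$ are identified with even $2\pi$-periodic functions through $t=\cos\theta$. The letters $c,C$ denote positive absolute constants that may change from line to line. A subscript marks dependence on $k$.

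| Symbol | Meaning |
|---|---|
| $\Pi_n$ | Real polynomials of degree at most $n$, with the maximum norm on $[-1,1]$ |
| $T_l$ | Chebyshev polynomial, $T_l=\cos l\theta$ |
| $\boldsymbol p$, $P$ | An element of $\Pi_n^k$, and the curve $\boldsymbol p([-1,1])$ |
| $\langle g\rangle$ | Mean over a period; $L^p$ norms and convolutions use this normalization |
| $\hat g(l)$ | Fourier coefficient $\langle ge^{-\mathrm il\theta}\rangle$ |
| $g^>$ | Part of $g$ with frequencies outside $[-n,n]$ |
| $h''(m)$ | Second difference $h(m-1)-2h(m)+h(m+1)$ |
| $L$ | $\log\frac{n+1+r}{1+r}$ |
| $S$ | $\lfloor\log_2n\rfloor$ |

The Fejér kernel is
$$F_m(\theta)=\sum_{|l|<m}\Big(1-\frac{|l|}m\Big)e^{\mathrm il\theta}=\frac{\sin^2(m\theta/2)}{m\sin^2(\theta/2)}.$$

> **Linear enclosure with $r$ extra points:** a family $B=(b_0,\dots,b_{n+r})$ of linear functionals on $\Pi_n$ such that $b_j(1)=1$ and $f(t)\le\max_jb_j(f)$ for all $f\in\Pi_n$ and $t\in[-1,1]$.

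Applying $b_j$ to each coordinate of $\boldsymbol p$ gives the control point $b_j(\boldsymbol p)$. By separation, the **control polytope** $B(\boldsymbol p)=\operatorname{conv}\{b_j(\boldsymbol p)\}_j$ contains $P$. We write $\kappa(B)=\max_j\|b_j\|$.

### 3.2. Volume of the Difference Body

Rogers and Shephard [14] proved that every convex body $K\subset\mathbb R^k$ satisfies
$$\operatorname{vol}(K-K)\le\binom{2k}k\operatorname{vol}(K),\tag{1}$$
with equality for simplexes.

> **Lemma 1.** If $K=\operatorname{conv}(P)$ contains the origin, then $B(\boldsymbol p)\subset\frac{\kappa(B)+1}2(K-K)$.

**Proof.** By the Hahn–Banach theorem, $b_j$ is represented by a signed measure of mass $1$ and total variation at most $\kappa(B)$. Its positive and negative parts each have mass at most $(\kappa(B)+1)/2$. $\square$

## 4. Problem definition

For $1\le k\le n$, let
$$\rho_k(B)=\sup_{\boldsymbol p}\frac{\operatorname{vol}B(\boldsymbol p)}{\operatorname{vol}\operatorname{conv}(P)},$$
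where the supremum is over all $\boldsymbol p\in\Pi_n^k$ with nonzero denominator. If $P$ lies in a hyperplane, so do its control points. Hence the denominator is nonzero whenever the numerator is.

> **Problem 1.** Find $\rho(n,k,r)=\inf_B\rho_k(B)$, where $B$ ranges over the linear enclosures with $r$ extra points.

For $k=n$ and $r=0$, the ratio does not depend on the curve, and Problem 1 is the problem of [1].

## 5. Equivalent Formulation

> **Lemma 2.** For every linear enclosure with $r$ extra points, there are continuous functions $\lambda_j\ge0$ on $[-1,1]$ such that
> $$\sum_j\lambda_j=1,\qquad f=\sum_jb_j(f)\lambda_j\quad(f\in\Pi_n),\qquad\sum_j\|\lambda_j^>\|_2\le\sqrt r.\tag{2}$$

**Proof.** By separation, evaluation at $t$ belongs to the polytope $\operatorname{conv}\{b_j\}\subset\Pi_n^*$. Triangulate this polytope using its vertices, and let $\lambda_j(t)$ be the barycentric coordinates of that evaluation. This gives the first two identities.

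The map $y\mapsto\sum y_jb_j$ from $\mathbb R^{n+1+r}$ to $\Pi_n^*$ is onto, so its kernel has dimension $r$. A linear right inverse shows that $(\lambda_j(t))_j$ is a vector of polynomials in $\Pi_n$ plus a vector in this kernel. The functions $\lambda_j^>$ therefore span a space of dimension at most $r$.

Let $\boldsymbol e(\theta)$ list an orthonormal basis of that space. Then $\|\lambda_j^>\|_2=|\langle\lambda_j\boldsymbol e\rangle|\le\langle\lambda_j|\boldsymbol e|\rangle$. The sum over $j$ is at most $\langle|\boldsymbol e|\rangle\le\sqrt r$. $\square$

In particular, the enclosures with $r=0$ are exactly the coefficient functionals of the bases of $\Pi_n$ that are nonnegative and sum to one. From now on, **basis** means a basis of this kind. Its condition number in the maximum norm is $\kappa(B)$.

## 6. Results

### 6.1. Results for fixed $k$

We first give the construction. For integers $1\le R\le N$, define
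$$a_m=\frac{3m}{N^2}+\begin{cases}8m/R^2,&1\le m\le R,\\ 2/(\pi m),&R<m\le N,\end{cases}$$
$$G_R=\frac{NF_N-(N-R)F_{N-R}}R+\sum_{m=1}^Na_mF_m,\tag{3}$$
with $F_0=0$. The first term is a de la Vallée Poussin kernel. The second compensates for its negative lobes, so that $G_R\ge0$ (Lemma 3).

Let $G\ge0$ be any even trigonometric polynomial of degree less than $N$, where $N>n$. Suppose that $h(l)=\hat G(l)$ is positive for $0\le l\le n$. For $0\le j<N$ and $f=\sum_{l=0}^nc_lT_l$, put $\theta_j=(2j+1)\pi/(2N)$ and
$$\lambda_j=\frac{G(\theta-\theta_j)+G(\theta+\theta_j)}{2Nh(0)},\qquad b_j(f)=h(0)\sum_{l=0}^n\frac{c_l\cos l\theta_j}{h(l)}.\tag{4}$$
Discrete orthogonality of the cosines gives $\sum\lambda_j=1$ and $f=\sum b_j(f)\lambda_j$. Thus (4) is a linear enclosure with $N$ points. Its control points are computed from the Chebyshev coefficients by one cosine transform.

Let $B^*_{n,r}$ be the enclosure (4) with
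$$N=n+1+r,\qquad R=r+1,\qquad G=G_R+(1+\sqrt L)F_N.$$

> **Theorem 1.** Fix $k\ge1$, and let $n$ and $r\ge0$ vary so that $n/(r+1)\to\infty$. Then both $\rho(n,k,r)$ and $\rho_k(B^*_{n,r})$ equal
> $$(1+o(1))\binom{2k}k\left(\frac1\pi\log\frac n{r+1}\right)^k.$$
> The smallest possible value of $\kappa(B)$ is $(\frac2\pi+o(1))\log\frac n{r+1}$.
>
> **Proof.** See Appendices A and B. $\square$

For example, $\lfloor\sqrt n\rfloor$ extra control points divide the optimal ratio for spatial curves by $8+o(1)$.

### 6.2. Results for all $n$, $k$ and $r$

> **Theorem 2.** For all $1\le k\le n$ and $r\ge0$,
> $$c\log\Big(e+\frac n{k+r}\Big)\le\rho(n,k,r)^{1/k}\le C\log\Big(e+\frac n{k+r}\Big).$$
>
> **Proof.** See Appendices C and D. $\square$

In fixed dimension, a bounded volume ratio is therefore possible exactly when $r+1$ is at least a constant fraction of $n$.

### 6.3. One basis for several dimensions

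The enclosure used for Theorem 2 depends on $k$. For bases, this dependence cannot be removed.

> **Theorem 3.** Let $r=0$.
>
> (a) Every basis satisfies $\sum_{s=0}^S\rho_{2^s}(B)^{-1/2^s}\le C$.
>
> (b) If $0\le w_0\le\dots\le w_S$ and $\sum w_s\le1$, then an explicit basis satisfies $\rho_k(B)^{-1/k}\ge cw_s$ whenever $2^s\le k\le n$.
>
> (c) For $n\ge3$,
> $$c\log\log n\le\inf_B\max_{1\le k\le n}\left(\frac{\rho_k(B)}{\rho(n,k,0)}\right)^{1/k}\le C\log\log n.$$
>
> **Proof.** See Appendices C and D. $\square$

## 7. Extension to surfaces

Problem 1 also makes sense for patches $[-1,1]^2\to\mathbb R^k$ with coordinates in $\Pi_n\otimes\Pi_n$. We allow every nonnegative basis of this space that sums to one, whether or not it is a tensor product.

> **Theorem 4.** For fixed $k$ and $n\to\infty$, the smallest worst-case volume ratio over these bases is
> $$(1+o(1))\binom{2k}k\Big(\frac2{\pi^2}\log^2n\Big)^k.$$
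> The basis $B^*_{n,0}\otimes B^*_{n,0}$ attains these asymptotics.
>
> **Proof.** See Appendix E. $\square$

## 8. Conclusions and Future Work

In fixed dimension, $n+1$ linear control points can enclose every curve of degree $n$ with a volume ratio that is polylogarithmic in $n$. Theorem 1 gives the best possible leading term. The lower-order constants in (3) were chosen to keep the proofs short, and we do not claim an improvement over MINVO at the low degrees tabulated in [1].

Three questions remain:

- What is the second-order term in Theorem 1? The construction has relative error $O_k(L^{-1/2})$.
- What is the sharp constant in Theorem 2 when $k$ grows with $n$?
- What is the optimal ratio for triangular patches?

## Appendix A. Upper bound in Theorem 1

> **Lemma 3.** $G_R\ge0$, and $\sum_ma_m\le\frac2\pi\log(N/R)+11$.

**Proof.** The terms $3m/N^2$ and $8m/R^2$ contribute at most $3$ and $8$, which gives the second claim. For $x=\theta/2\in(0,\pi/2]$,
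$$G_R(\theta)\sin^2x=\frac{\sin(Rx)\sin((2N-R)x)}R+\sum_{m=1}^N\frac{a_m}m\sin^2(mx).\tag{5}$$
If $x\ge\pi/(2M)$ for an integer $M\ge1$, then $\sin x\ge1/M$, and so
$$\sum_{m=1}^M\sin^2(mx)=\frac M2+\frac14-\frac{\sin((2M+1)x)}{4\sin x}\ge\frac M4.\tag{6}$$

If $x\le\pi/(2N)$, every term of (5) is nonnegative. If $x\ge\pi/(2R)$, the first term is at least $-1/R$, while the weights $8m/R^2$ contribute at least $2/R$ by (6).

In the remaining range, the first term is at least $-x$. The identity $\sum_{m\ge1}\sin^2(mx)/m^2=x(\pi-x)/2$ gives
$$\frac2\pi\sum_{R<m\le N}\frac{\sin^2(mx)}{m^2}\ge x-\frac{3Rx^2}\pi-\frac2{\pi N}.$$
Since $\sin(mx)\ge2mx/\pi$ for $m\le R$, the weights $8m/R^2$ contribute at least $32Rx^2/(3\pi^2)\ge3Rx^2/\pi$. By (6), the weights $3m/N^2$ contribute at least $3/(4N)\ge2/(\pi N)$. $\square$

Extend a function $w:\{0,\dots,N\}\to\mathbb R$ to be even and $2N$-periodic. Write $w(l)=\sum_{i=0}^{2N-1}v_ie^{\mathrm i\pi il/N}$, where the $v_i$ are real, and define the Wiener norm $\|w\|_W=\sum|v_i|$. For $f=\sum c_lT_l\in\Pi_n$,
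$$\sum_{l=0}^nw(l)c_l\cos l\theta_j=\sum_iv_i\,f\big(\cos(\theta_j+\pi i/N)\big).\tag{7}$$

> **Lemma 4.** If $h>0$ on $\{0,\dots,N\}$, then
> $$\|1/h\|_W\le\frac1{h(0)}+\frac1{h(N)}+2\sum_{m=1}^{N-1}\min(m,N-m)\frac{h''(m)_+}{h(m)^2}.$$

**Proof.** The ramp $l\mapsto(m-l)_+$ has $v_i=mF_m(\pi i/N)/(2N)\ge0$, so its norm is $m$. The reflection $l\mapsto N-l$ preserves the norm, so $(l-m)_+$ has norm $N-m$. A nonnegative convex function $w$ is a nonnegative combination of a constant and these ramps. Hence $\|w\|_W\le w(0)+w(N)$.

Let $e_m(l)=(m-l)_+$ for $m\le N/2$, and $e_m(l)=(l-m)_+$ otherwise. Put $z=\sum_{m=1}^{N-1}h''(m)_+h(m)^{-2}e_m$. Convexity of $y\mapsto1/y$ gives $(1/h)''\ge-h''/h^2$. Both $z$ and $1/h+z$ are therefore nonnegative and convex. Apply the preceding bound to each and use the triangle inequality. $\square$

Now consider $B^*_{n,r}$, and put $\alpha=1+\sqrt L$. For $0\le l\le n$, the coefficient $\hat G(l)$ equals
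$$u(l)=1+\alpha(1-l/N)+\sum_ma_m(1-l/m)_+.$$
Use this formula to define $u$ on all of $\{0,\dots,N\}$. Then $u(N)=1$, $u(0)\le2L/\pi+\alpha+12$, and $u''(m)=a_m/m$. We claim that
$$\sum_{m<N}\frac{a_m}{u(m)^2}\le\frac C\alpha.\tag{8}$$

For $m>N/2$ we have $a_m\le C/N$. These terms contribute at most $\frac CN\sum_{y\ge1}(1+\alpha y/N)^{-2}\le C/\alpha$.

For $m\le N/2$ we have $u(m)\ge\alpha/2$, so the parts $3m/N^2$ and $8m/R^2$ of $a_m$ contribute at most $44/\alpha^2$. For $R<m\le N/2$ we also have
$$u(m)\ge1+\frac\alpha2+\frac1\pi\sum_{i=2m}^N\frac1i\ge\frac{\alpha+\log(N/m)}\pi.$$
Grouping $N/m$ dyadically, the parts $2/(\pi m)$ contribute at most $C\sum_{i\ge1}(\alpha+i\log2)^{-2}\le C/\alpha$. This proves (8).

Equations (4), (7) and (8), together with Lemma 4, give
$$\kappa(B^*_{n,r})\le u(0)\|1/u\|_W\le1+u(0)\Big(1+\frac C\alpha\Big)\le\frac2\pi L+C(1+\sqrt L).\tag{9}$$
This holds for all $n\ge1$ and $r\ge0$. After translating the curve, Lemma 1 and (1) give the upper bound in Theorem 1.

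## Appendix B. Lower bound in Theorem 1

### B.1. A test operator

Let $0<\varepsilon\le1$, and let $d\ge1$ and $D$ be integers. Put $\nu=n+d$, $M=\lfloor\nu/2\rfloor$ and $\beta=\pi+2\varepsilon$. Assume that $4d/\varepsilon\le D\le M$. For integers $x\ge1$, define
$$\tau_x=\frac{(1-x/M)_+-(1-x/D)_+}x,\qquad\Phi(\theta)=2\sum_{x>2d}\tau_x\cos((\nu-x)\theta).$$
Then $0\le\tau_x\le\min(1/D,1/x)$, so $\sum\tau_x^2\le2/D$. Also $\sum_{x\ge1}\tau_x=\sum_{D<x\le M}1/x$, which gives
$$\Phi(0)\ge2\log(n/D)-4.\tag{10}$$

> **Lemma 5.** Let $\psi$ be a trigonometric polynomial of degree at most $d$ with $0\le\psi\le1$. Every continuous $g\ge0$ satisfies
> $$\|\Phi*(\psi g)\|_\infty\le\beta\langle\psi g\rangle+\frac C{\varepsilon\sqrt D}\|g^>\|_2.$$

**Proof.** On $[0,\pi]$, the sums $\sum_x(1-x/m)_+\sin(x\theta)/x$ lie in $[0,\pi/2]$. They are nonnegative by the Fejér–Jackson inequality [15], and they are Fejér means of a sawtooth bounded by $\pi/2$. Therefore $|\sum_{x\ge1}\tau_x\sin x\theta|\le\pi/2$. Set
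$$z(\theta)=\frac{e^{\mathrm i\nu\theta}}\beta\sum_{x>2d}\tau_x\big(e^{-\mathrm ix\theta}-e^{\mathrm ix\theta}\big).$$
Then $|z|\le(\pi+4d/D)/\beta\le1-\varepsilon/\beta$, and all frequencies of $z$ exceed $\nu/2$. For $\sigma=\pm1$,
$$0\le\operatorname{Re}\frac{1-\sigma z}{1+\sigma z}=1-2\sigma\operatorname{Re}z+2\operatorname{Re}\frac{z^2}{1+\sigma z}.$$
Multiplying by $\beta$ gives $\sigma\Phi\le\beta+H_\sigma$, where
$$H_\sigma=2\sigma\sum_{x>2d}\tau_x\cos((\nu+x)\theta)+2\beta\operatorname{Re}\frac{z^2}{1+\sigma z}.$$
We have $\|H_\sigma\|_2\le C/(\varepsilon\sqrt D)$. Expanding in powers of $z$ shows that $H_\sigma$ has no frequencies in $[-\nu,\nu]$. Hence $H_\sigma(\theta-\cdot)\psi$ has none in $[-n,n]$. Convolve the inequality $\sigma\Phi\le\beta+H_\sigma$ with $\psi g$ and apply Cauchy–Schwarz. $\square$

Let $\chi\ge0$ be another trigonometric polynomial of degree at most $d$. Neither $\chi$ nor $\psi$ needs to be even. Define
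$$\mathcal Tg(\theta)=\chi(\theta)\,(\Phi*(\psi g))(\theta)+\chi(-\theta)\,(\Phi*(\psi g))(-\theta).$$
Since $\deg\Phi<n-d$, the range of $\mathcal T$ lies in $\Pi_n$. The trace of $\mathcal T$ on $\Pi_n$ is therefore the mean of its kernel along the diagonal, namely
$$\Phi(0)\langle\chi\psi\rangle+\langle\chi(-\theta)\psi(\theta)\Phi(2\theta)\rangle.$$
The last term vanishes, because the frequencies of $\Phi(2\theta)$ exceed $\nu\ge2d$ in modulus. By (2), $\mathcal Tf=\sum b_j(f)\mathcal T\lambda_j$ for $f\in\Pi_n$. Every enclosure thus satisfies
$$\sum_jb_j(\mathcal T\lambda_j)=\Phi(0)\langle\chi\psi\rangle.\tag{11}$$

In the rest of this appendix, $k$ is fixed, $B$ is any enclosure with $r$ extra points, and $L$ is sufficiently large. The required size of $L$ never depends on $B$.

### B.2. Reduction to $\kappa(B)=O_k(L)$

Take $\varepsilon=d=1$, $\chi=1/2$, $\psi=1$ and $D=4(r+1)$. By (10), Lemma 5 and (2),
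$$\operatorname{tr}\mathcal T\ge L-C,\qquad\sum_j\|\mathcal T\lambda_j\|_\infty\le C.$$
Also $\|\mathcal Tf\|_\infty\le C\|f\|_\infty$ on $\Pi_n$. To see this, apply Lemma 5 to $f+\|f\|_\infty$ and use $\mathcal T1=0$.

Let $E\subset\Pi_n$ be a subspace of codimension at most $k$. Lifting an Auerbach basis of $\Pi_n/E$ gives a projection $Q$ with kernel $E$ that is a sum of at most $k$ rank-one operators of norm one. The polynomials $g_j=(I-Q)\mathcal T\lambda_j$ lie in $E$ and satisfy
$$\sum_jb_j(g_j)=\operatorname{tr}((I-Q)\mathcal T)\ge L-Ck,\qquad\sum_j\|g_j\|_\infty\le Ck.$$
So $E$ contains some $f$ with $\|f\|_\infty=1$ and $b_j(f)\ge c_kL$ for some $j$.

Choose $f_1$ of norm one and $j_1$ with $b_{j_1}(f_1)=\kappa(B)$. By the enclosure property, $b_{j_0}(f_1)\le1$ for some $j_0$. For $i=2,\dots,k$, the preceding paragraph gives $f_i$ of norm one and an index $j_i$ such that
$$b_{j_0}(f_i)=\dots=b_{j_{i-1}}(f_i)=0,\qquad b_{j_i}(f_i)\ge c_kL.$$
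The curve $(f_1,\dots,f_k)$ lies in $[-1,1]^k$. Its control points with indices $j_0,\dots,j_k$ span a simplex whose edge matrix is triangular. Consequently
$$\rho_k(B)\ge c_k(\kappa(B)-1)L^{k-1}.$$
The desired lower bound follows unless $\kappa(B)\le C_kL$, which we assume from now on.

### B.3. A local estimate

Fix $0<\varepsilon<1$. The constants in $O(\varepsilon)$ below depend only on $k$. Fix a trigonometric polynomial $\chi\ge0$ with $\max\chi>1-\varepsilon$ and $X(\theta):=\chi(\theta)+\chi(-\theta)\le1$.

We claim that, for large $L$ and any $a\in[0,1]$ and $a'\in[-1,1]$, there are $f\in\Pi_n$ and $j$ with
$$|f|\le X,\qquad b_j(af+a'X)\ge\big(2a/\pi-O(\varepsilon)\big)L.\tag{12}$$

Let $\psi$ be a Fejér kernel of height one, centered at a maximum of $\chi$ and so concentrated that $\langle\chi\psi\rangle\ge(1-\varepsilon)\langle\psi\rangle$. Let $d\ge1$ bound the degrees of $\chi$ and $\psi$. Take $D=D_0(r+1)$, where $D_0$ is a large integer depending only on $\varepsilon$, $d$ and $\psi$. Lemma 5 and (2) give numbers $e_j\ge0$ with
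$$\|\Phi*(\psi\lambda_j)\|_\infty\le\omega_j:=\beta\langle\psi\lambda_j\rangle+e_j,\qquad\sum_je_j\le\varepsilon\langle\psi\rangle.$$
Put $f_j=\mathcal T\lambda_j/\omega_j$, with $f_j=0$ if $\omega_j=0$. Then $|f_j|\le X$. By (2), (10) and (11),
$$\sum_j\omega_j=(\pi+O(\varepsilon))\langle\psi\rangle,\qquad\sum_j\omega_jb_j(f_j)\ge(2-O(\varepsilon))L\langle\psi\rangle,$$
$$\Big|\sum_j\omega_jb_j(X)\Big|\le\beta\langle\psi X\rangle+\varepsilon\langle\psi\rangle\kappa(B)=O(\varepsilon)L\langle\psi\rangle.$$
Averaging with the weights $\omega_j$ proves (12).

### B.4. Construction of the curve

Fix a simplex $\Delta$ in the unit ball of $\mathbb R^k$ with $0\in\Delta$. Let $W$ be the support function of $\Delta-\Delta$, and let $U$ be a finite $\varepsilon$-net of the unit sphere. For $u\in U$, let $y_u^+$ and $y_u^-$ maximize and minimize $u\cdot y$ over $\Delta$. Fix an integer $J\ge|U|/\varepsilon$.

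For $u\in U$ and $1\le i\le J$, choose polynomials $\chi_{u,i}$ as in B.3 such that $\sum_{u,i}X_{u,i}\le1$. They are obtained by approximating from above continuous bumps of height $1-\varepsilon/2$ with disjoint supports in $(0,\pi)$. These choices do not depend on $n$, $r$ or $B$.

Apply (12) to $\chi_{u,i}$ with $a=W(u)/2$ and $a'=u\cdot(y_u^++y_u^-)/2$. We obtain a polynomial $f_{u,i}$ and an index $j(u,i)$ such that
$$\boldsymbol p_{u,i}=\frac{X_{u,i}+f_{u,i}}2\,y_u^++\frac{X_{u,i}-f_{u,i}}2\,y_u^-$$
satisfies
$$u\cdot b_{j(u,i)}(\boldsymbol p_{u,i})\ge\big(W(u)/\pi-O(\varepsilon)\big)L.\tag{13}$$

We next select one piece for each $u$ so that the pieces hardly interact. Since $|\boldsymbol p_{u,i}|\le X_{u,i}$, every signed sum of the pieces is bounded by one. Thus, for every $j$ and $u$,
$$\sum_{u',i'}|u\cdot b_j(\boldsymbol p_{u',i'})|\le\kappa(B).$$
Choose the indices $i(u)$ independently and uniformly from $\{1,\dots,J\}$. The expectation of
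$$\sum_u\sum_{u'\ne u}\big|u\cdot b_{j(u,i(u))}(\boldsymbol p_{u',i(u')})\big|$$
is at most $|U|\kappa(B)/J=O(\varepsilon)L$. Fix a choice that meets this bound, and put $\boldsymbol p=\sum_u\boldsymbol p_{u,i(u)}$.

Each value of $\boldsymbol p$ is a convex combination of $0$ and the points $y_u^\pm$, so $P\subset\Delta$. By (13), the support function of $B(\boldsymbol p)$ is at least $(W(u)/\pi-O(\varepsilon))L$ on $U$. That support function is $\kappa(B)$-Lipschitz, so the same bound holds on the whole sphere. Therefore
$$B(\boldsymbol p)\supset(1-O(\varepsilon))\frac L\pi(\Delta-\Delta).$$
The equality case of (1) gives $\rho_k(B)\ge(1-O(\varepsilon))\binom{2k}k(L/\pi)^k$. Letting $\varepsilon\to0$ proves the lower bound. The assertion about $\kappa$ follows from (9) and the inequality $\rho_1(B)\le\kappa(B)$. $\square$

## Appendix C. Lower bound in Theorem 2 and proof of Theorem 3(a)

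For $0\le s<S$, let $I_s=\{2^s,\dots,2^{s+1}-1\}\subset\{1,\dots,n\}$ and
$$A_s(g)=2^{-s/2}\Big(\sum_{x\in I_s}|\hat g(n+1-x)|^2\Big)^{1/2}.$$

> **Lemma 6.** For continuous $g$ and $s_0\ge0$,
> $$\sum_{s_0\le s<S}A_s(g)\le C\|g\|_1+C2^{-s_0/2}\|g^>\|_2.$$

**Proof.** Let $f(\theta)=e^{\mathrm i(n+1)\theta}g(-\theta)$, so that $\hat f(x)=\hat g(n+1-x)$. Choose $\varphi_s$ with frequencies in $I_s$ such that $\|\varphi_s\|_2=2^{-s/2}$ and $\langle f\bar\varphi_s\rangle=A_s(g)$. By Cauchy–Schwarz, $|\varphi_s|\le1$.

Fix $0<\eta\le1/2$ and a residue class modulo $4$. Start from $Y=0$. For each $s\in[s_0,S)$ in this class, in increasing order, replace $Y$ by
$$Y+\eta\varphi_s-\eta\bar\varphi_sY^2-4\eta^2|\varphi_s|^2Y.$$
If $|w|\le1/2$ and $|z|=1$, then
$$\big|w+(1-4|w|^2)z-\bar wz^2\big|^2\le(1-4|w|^2)^2+4|w|^2\le1.$$
By the maximum principle, the bound $|Y|\le1$ is preserved.

By induction, $\deg Y\le2^{s-2}$ before step $s$ and $\deg Y\le2^{s+2}$ after it. So at step $s$, the frequencies of $\bar\varphi_sY^2$ are negative and those of $|\varphi_s|^2Y$ are less than $2^{s+1}$. Both functions have $L^2$ norm at most $2^{-s/2}$. Their inner products with $f$ are therefore bounded, respectively, by
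$$2^{-s/2}\|g^>\|_2\qquad\text{and}\qquad2^{-s/2}\Big(\|g^>\|_2+2^{s_0/2}\|g\|_1+\sum_{i=s_0}^s2^{i/2}A_i(g)\Big).$$
Pair the final $Y$ with $f$, and add over the four classes. This gives
$$\eta\sum_sA_s(g)\le C\|g\|_1+C2^{-s_0/2}\|g^>\|_2+C\eta^2\sum_sA_s(g).$$
Taking $\eta$ to be a small absolute constant finishes the proof. $\square$

For an enclosure $B$, put $\gamma_s=\sum_jA_s(\lambda_j)$. Lemma 6 and (2) give
$$\sum_{s_0\le s<S}\gamma_s\le C\qquad\text{whenever }2^{s_0}\ge r.\tag{14}$$

> **Lemma 7.** If $s<S$ and $k\le2^s$, then $\rho_k(B)^{-1/k}\le C\gamma_s$.

**Proof.** The set $n+1-I_s$ contains at least $2^s/(2k)$ disjoint blocks of $k$ consecutive integers. By Cauchy–Schwarz and averaging, for one such block $\Lambda$ the vectors $\boldsymbol c_j=(\hat\lambda_j(l))_{l\in\Lambda}$ satisfy $\sum_j|\boldsymbol c_j|\le\sqrt{2k}\,\gamma_s$.

Let $\boldsymbol p=(T_l)_{l\in\Lambda}$ and $\boldsymbol v_j=b_j(\boldsymbol p)$. Taking Fourier coefficients in (2) shows that $\sum_j\boldsymbol v_j\boldsymbol c_j^T$ is half the identity matrix. The Cauchy–Binet formula and Hadamard's inequality give
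$$2^{-k}\le\max_{j_1,\dots,j_k}\frac{|\det(\boldsymbol v_{j_1},\dots,\boldsymbol v_{j_k})|}{k!}\Big(\sum_j|\boldsymbol c_j|\Big)^k\le\operatorname{vol}B(\boldsymbol p)\,(\sqrt{2k}\,\gamma_s)^k.$$
The last step uses $0=\langle\boldsymbol p\rangle\in B(\boldsymbol p)$.

It remains to show that $\operatorname{vol}\operatorname{conv}(P)\le(C/\sqrt k)^k$. For $y\in\mathbb R^k$, let $q_y(z)=\sum_{i=0}^{k-1}y_iz^i$. Bernstein's inequality gives
$$|y\cdot\boldsymbol p|\le\max_{|z|=1}|q_y(z)|\le2\max_{\zeta^{8k}=1}|q_y(\zeta)|.$$
Hence $P$ lies in the convex hull of the $32k$ vectors $\pm4\operatorname{Re}(\zeta^i)_{i<k}$ and $\pm4\operatorname{Im}(\zeta^i)_{i<k}$, each of length at most $4\sqrt k$. This hull is covered by the simplexes spanned by $0$ and $k$ of the vectors. Its volume is at most $\binom{32k}k(4\sqrt k)^k/k!\le(C/\sqrt k)^k$. $\square$

Let $s_0$ be the least integer with $2^{s_0}\ge\max(k,r)$. Lemma 7 and (14) give $\rho_k(B)^{1/k}\ge c(S-s_0)$. Together with $\rho_k(B)\ge1$, this proves the lower bound in Theorem 2.

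For Theorem 3(a), take $s_0=0$ in (14) and $k=2^s$ in Lemma 7. The remaining term $s=S$ is at most one. $\square$

## Appendix D. Upper bound in Theorem 2 and proof of Theorem 3(b), (c)

**Theorem 3(b).** Let $N=n+1$, $w_{-1}=0$ and $\delta_s=w_s-w_{s-1}\ge0$. Use the basis (4) with
$$G=F_N+\sum_{s=0}^S\delta_sG_{2^s}.$$
For $0\le l\le N$, its coefficients have the form $h(l)=\phi(N-l)+\mu(l)$, where
$$\phi(x)=\sum_s\delta_s\min(1,x/2^s),\qquad\mu(l)=1-\frac lN+\sum_{m=1}^N\alpha_m(1-l/m)_+,$$
and $\alpha_m\ge0$. By Lemma 3,
$$\sum_m\alpha_m\le h(0)\le1+C\sum_s\delta_s(S+1-s)=1+C\sum_sw_s\le C.$$
The function $\phi$ is concave and nondecreasing, with $\phi(0)=0$, $\phi\le1$ and $\phi(2^s)\ge w_s$.

Since the $w_s$ are nondecreasing, it suffices to treat $2^s\le k<2^{s+1}$ with $w_s>0$. Put $R=2^s$. For $q=1,2,4,\dots,R$, define
$$h_q(l)=\phi(\max(q,N-l))+\mu(l).$$
Then
$$h_q(l)\ge\max\big(\phi(q),\,1-l/N\big),\qquad h_q''(m)\le\frac{\alpha_m}m+\frac{\phi(q)}q\mathbf 1_{m=N-q}.$$
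In the sum of Lemma 4, the term $\alpha_m/m$ contributes at most $4\alpha_m$ for $m\le N/2$, and at most $2\alpha_m/\phi(q)$ for $m>N/2$. The additional term at $m=N-q$ contributes at most $1/\phi(q)$. Using the concavity of $\phi$, we obtain
$$\|1/h_q\|_W\le\frac C{\phi(q)}\le\frac{CR}{qw_s}.\tag{15}$$

Translate the curve so that $K=\operatorname{conv}(P)$ contains $0$, and let $Z=K-K$. On $\{0,\dots,n\}$ we have
$$\frac1h=\frac1{h_R}+\sum_{q<R}\Big(\frac1{h_q}-\frac1{h_{2q}}\Big).$$
The term with index $q$ vanishes when $N-l\ge2q$. Let $E_q\subset\mathbb R^k$ be the span of the Chebyshev coefficient vectors of $\boldsymbol p$ with $N-l<2q$, so that $\dim E_q\le2q$. By (4), (7) and (15),
$$B(\boldsymbol p)\subset\frac C{w_s}\Big(Z+\sum_{q<R}\frac Rq(Z\cap E_q)\Big).\tag{16}$$

By the usual volume packing argument in $E_q$, the set $\frac Rq(Z\cap E_q)$ is covered by at most $(1+2R^2/q^2)^{2q}$ translates of $\frac qRZ$. The product of these numbers is at most
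$$\exp\Big(2R\sum_{i\ge1}2^{-i}\log(1+2\cdot4^i)\Big)\le e^{Ck}.$$
Since $\sum_{q<R}q/R\le1$, the Minkowski sum in (16) is covered by at most $e^{Ck}$ translates of $2Z$. By (1), $\operatorname{vol}B(\boldsymbol p)\le(C/w_s)^k\operatorname{vol}K$. $\square$

**Upper bound in Theorem 2.** If $k\le r$, use (9), Lemma 1 and (1). If $k>r$, let $2^s\le k<2^{s+1}$. Apply Theorem 3(b) with $w_i=1/(S+1-s)$ for $i\ge s$ and $w_i=0$ otherwise, and add $r$ copies of one control point. This gives $\rho(n,k,r)^{1/k}\le C(S+1-s)\le C\log(e+n/(k+r))$. $\square$

**Theorem 3(c).** By Theorem 2, $\rho(n,k,0)^{1/k}$ is comparable to $S+1-s$ when $2^s\le k<2^{s+1}$. Let $H=\sum_{i=1}^{S+1}1/i$, which is comparable to $\log\log n$. Part (a) shows that the maximum in (c) is at least $cH$ for every basis. Part (b), with $w_s=1/(H(S+1-s))$, gives a basis for which it is at most $CH$. $\square$

## Appendix E. Proof of Theorem 4

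Products of representing measures show that $\kappa(B\otimes B)\le\kappa(B)^2$. The upper bound follows from (9), Lemma 1 and (1).

For the lower bound, Lemma 5 shows that the functionals
$$\ell_\theta^\pm(g)=\tfrac12\big(\beta\langle\psi g\rangle\pm(\Phi*(\psi g))(\theta)\big)$$
are nonnegative on nonnegative elements of $\Pi_n$. Applying them one variable at a time, the four products $\ell_{\theta_1}^\pm\otimes\ell_{\theta_2}^\pm$ are nonnegative on every nonnegative $g\in\Pi_n\otimes\Pi_n$. Their signed sum is thus bounded in modulus by their sum, which gives
$$\big\|(\Phi\otimes\Phi)*((\psi\otimes\psi)g)\big\|_\infty\le\beta^2\langle(\psi\otimes\psi)g\rangle.\tag{17}$$
The operator $\mathcal T\otimes\mathcal T$ has trace $\Phi(0)^2\langle\chi\psi\rangle^2$.

Now repeat Appendix B with this operator, and with (17) in place of Lemma 5. Step B.2 reduces to $\kappa(B)\le C_kL^2$. In B.3, take $\omega_j=\beta^2\langle(\psi\otimes\psi)\lambda_j\rangle$. This gives (12) with $X\otimes X$ in place of $X$ and with right-hand side $(4a/\pi^2-O(\varepsilon))L^2$.

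The functions $X_{u,i}\otimes X_{u,i}$ still have sum at most one. Step B.4 therefore produces a patch in $\Delta$ whose control polytope contains $(1-O(\varepsilon))\frac{2L^2}{\pi^2}(\Delta-\Delta)$. The equality case of (1) completes the proof. $\square$
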